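# Limits of variable selection and estimation for the accelerated failure time model under marginally independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kaplan–Meier weighted least squares is widely used to select variables in the accelerated failure time (AFT) model. Xu and Wang state an oracle property for its seamless-$L_0$ version, with independence of the failure and censoring times as their only independence assumption on censoring. We determine what this assumption identifies when the censoring law is continuous and the error is independent of the covariates, with unknown law. For log failure times unbounded below and conditionally nondegenerate covariates, the coefficient signs are identified in every such model if and only if the censoring law passes an explicit integral test. Under this test, and for bounded nondegenerate covariates, two coefficient vectors can produce the same data only if the censoring rate is at least an explicit distance between them. The bound is sharp for finitely supported covariates. We also construct two log-normal models that satisfy the stated conditions of Xu and Wang, have different coefficients, and produce the same data. Hence no estimator is consistent under those conditions alone.

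**Keywords:** AFT model; variable selection; Kaplan–Meier weights; partial identification; exponential tilting

**Mathematics Subject Classification:** 62N01, 62N02, 62J05

## 1. Introduction

Regression analysis of survival data has two aims: to find the covariates that affect survival, and to measure their effects. Whether either aim can be met depends on how censoring is related to the other variables.

For the AFT model, a convenient tool is the Kaplan–Meier weighted least squares criterion of Stute [1, 2]. Many penalties have been attached to it. For example, Huang et al. [3] used the Lasso, Huang and Ma [4] used the bridge penalty, and Feng et al. [5] used the $L_0$ penalty. Xu and Wang [6] used the seamless-$L_0$ (SELO) penalty of Dicker et al. [7]. They state selection consistency and asymptotic normality for $p/n\to0$, and leave $p\gg n$ open.

Stute's theory has two assumptions on censoring. The first is that the failure and censoring times are independent. The second is that, given the failure time, the censoring indicator is independent of the covariates. Only the first is stated in [6], although the second enters through the results cited in the proofs. The second fails, for instance, in many models where a covariate affects dropout but not survival. It is therefore natural to ask how much of the oracle property any procedure can retain under the first assumption alone.

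The closest earlier work allows the two times to be dependent. Peterson [8] bounded the survival function without any independence assumption. Khan and Tamer [9] and Willems et al. [10] developed inference for regression coefficients from bounds of this type. Heckman and Honoré [11] obtained identification from very short durations in a structured competing risks model. Shih et al. [12] identified ratios of covariate effects under an exclusion restriction. To our knowledge, the identifying power of marginal independence in the AFT model has not been characterized in this literature.

In this article, we show that selection and estimation behave differently.

- **Selection.** For log failure times unbounded below and conditionally nondegenerate covariates, a mild integral test on the censoring law is necessary and sufficient for the signs to be identified in every model. If the covariate law is known, the two time distributions are fixed, and the nonzero coefficients stay away from zero, the signs can be recovered whenever $\log p=o(n)$.
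- **Estimation.** Under the same test, we find the exact infimum of the censoring rates at which two coefficient vectors can be confused, for every nondegenerate design with finite support. The lower bound holds for all bounded nondegenerate designs and does not involve the error law.

Three ingredients are borrowed. Size-biased sampling preserves the AFT model and exponentially tilts the covariate law [13]. Splitting two laws into a common part and a remainder is the usual lower-bound device for contamination models [14]; see [15] for related missing-data models. Our selector resamples one covariate given the others, as in [16].

Section 2 introduces the model and the selector. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. Proofs are in the Supplementary.

## 2. Marginally independent censoring in the AFT model

Let $T$ and $C$ be the logarithms of the failure and censoring times, and let $X\in\mathbb R^p$ have law $\nu$. By a *model* we mean a vector $\beta$ and a joint law of $(X,T,C)$ such that

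$$T=X^\top\beta+\varepsilon,\qquad \varepsilon\perp X,\qquad C\perp T, \tag{2.1}$$

and the distribution function $G$ of $C$ is continuous. The law of $\varepsilon$ is arbitrary and absorbs the intercept. We write $F$ for both the law and the distribution function of $T$.

We observe independent copies of $(Y,\delta,X)$, where $Y=T\wedge C$ and $\delta=I\{T\le C\}$. The censoring rate is $\pi=P(\delta=0)$. We do not impose Stute's second assumption,

$$P(\delta=1\mid X,T)=P(\delta=1\mid T). \tag{2.2}$$

Two models are *equivalent* if they give the same law to $(Y,\delta,X)$. Primes refer to the second model.

Fix $t_*$ with $P(Y>t_*)>0$. On $(-\infty,t_*]$, the hazard measures of $T$ and $C$ are $P(Y\in dt,\delta=1)/P(Y\ge t)$ and $P(Y\in dt,\delta=0)/P(Y\ge t)$. On this half-line, equivalent models therefore share $F$, $G$ and

$$Q(t)=P(T\le t,\delta=0)=\int_{(-\infty,t]}G\,dF. \tag{2.3}$$

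For bounded $X$, define the tilted laws

$$\nu_\theta(dx)=\frac{e^{-\theta^\top x}\,\nu(dx)}{E e^{-\theta^\top X}}.$$

Let $\|\cdot\|$ denote total variation distance, with values in $[0,1]$. Our measure of separation is

$$\Delta(\beta,\beta')=\sup_{s>0}\|\nu_{s\beta}-\nu_{s\beta'}\|. \tag{2.4}$$

It is unchanged when both vectors are multiplied by the same positive number.

We now describe the selector. Let $\tilde X_j$ be a fresh draw from the law of $X_j$ given the other covariates $X_{-j}$, and put

$$\phi_j(X)=E\{\operatorname{sgn}(X_j-\tilde X_j)\mid X\},\qquad \operatorname{sgn}(0)=0.$$

This function depends only on $\nu$. Let $\hat F_n$ be the Kaplan–Meier estimator.

> **Algorithm for sign selection**
>
> **Step 1.** Compute $\hat Q(t)=\hat F_n(t)-n^{-1}\sum_i\delta_iI\{Y_i\le t\}$.
>
> **Step 2.** For each $j$, compute $\hat H_j(t)=-n^{-1}\sum_i\delta_i\phi_j(X_i)I\{Y_i\le t\}$.
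>
> **Step 3.** Put $\hat S_j^{\pm}=\sup_{t\le t_*}\{\pm\hat H_j(t)-\hat Q(t)\}$ and $\tau_n=\{\log(np)/n\}^{1/4}$.
>
> **Step 4.** Return $\hat\xi_j=I\{\hat S_j^+>\tau_n\}-I\{\hat S_j^->\tau_n\}$.

Thus a covariate is selected when its imbalance among the early observed failures exceeds what the unobserved failures could explain.

## 3. Theoretical properties

We use the following conditions.

(B1) For every $K>0$,
$$\int_{-\infty}^0\exp\Big\{-K\int_t^0G(u)\,du\Big\}\,dt=\infty .$$

(B2) $F(t)>0$ for every $t$.

(B3) There are $\kappa,r>0$ such that, for each $j$, almost surely $\inf_xP(|X_j-x|\ge r\mid X_{-j})\ge\kappa$.

(B4) $X$ is bounded and has a nonsingular covariance matrix.

Condition (B1) holds if $|t|G(t)\to0$ as $t\to-\infty$, and so whenever $E|C|<\infty$. It fails for Cauchy $C$. Condition (B2) allows failures arbitrarily soon after entry. Condition (B3) covers nonsingular Gaussian designs, independent nondegenerate covariates, and finite factorial designs in which every cell has positive probability. Each condition passes from a model to all equivalent models.

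**Theorem 3.1.**

*(i) Under (B1)–(B3), equivalent models satisfy $\operatorname{sgn}\beta_j=\operatorname{sgn}\beta_j'$ for all $j$.*

*(ii) Consider a sequence of models satisfying (B1)–(B3), with $F,G,\kappa,r$ fixed and $\nu$ known. Suppose that every nonzero $|\beta_j|$ is at least a fixed $b>0$, and that $\log p=o(n)$. Then $P(\hat\xi_j=\operatorname{sgn}\beta_j\text{ for all }j)\to1$.*

*(iii) Let $G$ be continuous and violate (B1), and let $X$ be uniform on $\{-1,1\}$. For all sufficiently small $b>0$, there are equivalent models with censoring law $G$ and coefficients $b$ and $0$. In both, the error has a positive density and $C\perp X$.*

The next two theorems concern the sizes of the coefficients.

**Theorem 3.2.** *Suppose that (B1) and (B4) hold, and that two equivalent models have $\beta\ne\beta'$. Then $Ee^{-sT}<\infty$ for every $s>0$, and*

$$\pi\ge\Delta(\beta,\beta'). \tag{3.1}$$

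*If (B2) also holds, then $\|\nu_{s\beta}-\nu_{s\beta'}\|\to0$ as $s\to\infty$.*

In particular, under (B1) and (B4), $\beta$ is identified for Weibull and log-logistic failure times, since these lack some negative moments.

For finitely supported $\nu$, let $E_\beta$ be the set of support points at which $x^\top\beta$ is smallest.

**Theorem 3.3.** *Let $\nu$ have finite support, and let $G_0$ be a continuous, strictly increasing distribution function on $\mathbb R$.*

*(i) Suppose that $\Delta(\beta,\beta')<\pi<1$. For every sufficiently small $h>0$, there are equivalent models with coefficients $\beta$ and $\beta'$, censoring law $G_0(h\,\cdot)$ and censoring rate $\pi$. If $E_\beta=E_{\beta'}$, both errors can be given positive densities on $\mathbb R$.*

*(ii) If $E_\beta=E_{\beta'}$, there are equivalent models with coefficients $\beta$ and $\beta'$, positive error densities and censoring law $G_0$ itself, at some censoring rate below one.*

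*All these models also satisfy $C\perp X$.*

A logistic $G_0$ and its dilations satisfy (B1). Hence, for finite designs, the constant in (3.1) cannot be increased for any pair $\beta\ne\beta'$. This remains true if censoring is also required to be independent of the covariates.

Suppose now that the support of $X$ is a product of finite sets, each with at least two points. Then (B3) holds, and $E_\beta=E_{\beta'}$ exactly when the signs agree. Theorems 3.1(i) and 3.3(ii) give the following.

**Corollary 3.4.** *For such a design, fix a continuous, strictly increasing $G$ satisfying (B1). Two vectors are the coefficients of some pair of equivalent models with censoring law $G$, satisfying (B2), if and only if their signs agree.*

Over this class, the sign vector and its functions are therefore the only features of $\beta$ that are identified in every model.

The assumption $C\perp T$ is essential for (3.1). Without it, take normal errors with very large variance, and couple $T$ and $T'$ given $X$ so that they rarely differ. Set $C=T+1$ when they agree, and $C=(T\wedge T')-1$ otherwise. Any two coefficient vectors then give identical data at an arbitrarily small censoring rate.

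## 4. Examples

### 4.1. Two samples

Let $X$ be uniform on $\{-1,1\}$ and assume (B1). Then

$$\Delta(\beta,\beta')=\tfrac12\sup_{s>0}|\tanh(s\beta)-\tanh(s\beta')|.$$

Table 1 evaluates this expression.

**Table 1.** Infimum of the censoring rates at which two effects can be confused, to two decimals.

| Ratio $\beta'/\beta$ | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\Delta(\beta,\beta')$ | 0.09 | 0.15 | 0.23 | 0.31 | 0.38 |

The simulations in [6] use censoring rates of 25% and 40%. At 25%, an effect can be confused with one three times as large, but never with one five times as large. At 40%, a factor of ten is possible. Since $\Delta(\beta,0)=1/2$ for $\beta\ne0$, a nonzero effect cannot be confused with zero below 50% censoring, even without (B2).

### 4.2. Log-normal failure times

In the log-normal model, small effects are identified while large effects need not be.

**Proposition 4.1.** *Let $X$ be uniform on $\{-1,1\}^p$ and $\varepsilon\sim N(0,\sigma^2)$. Suppose that $G(t)\asymp e^{at}$ as $t\to-\infty$, for some $a>0$.*

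*(i) If $|\beta_j|<a\sigma^2/2$, then every equivalent model, with any error law, has $\beta_j'=\beta_j$.*

*(ii) Let $p=2$ and $\mu>a\sigma^2/2$. For all sufficiently small $b>0$, there are equivalent models with coefficients $(\mu+b,\mu-b)$ and $(\mu-b,\mu+b)$. Both have error law $N(0,\sigma^2)$, censoring law $G$, and $C\perp X$.*

Censoring times that are exponential, or uniform on an interval starting at zero, have $a=1$.

Take $G$ standard logistic in part (ii). Both models then satisfy conditions (A1)–(A5) of [6]:

- Conditions (A1)(a) and (A5) are moment conditions, and the errors are normal.
- The function $D$ in (A1)(b) is at most $\{(1-F)(1-G)\}^{-1}$. Its square root, multiplied by $1+|t|$, is $F$-integrable because $F$ has normal tails.
- Conditions (A3) and (A4) hold because $EXX^\top=I_2$ and the covariates and weights are bounded.
- For fixed $p$, condition (A2) restricts only the tuning parameters.

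Every estimator has the same distribution in the two models. Thus the estimation claim in [6, Theorem 3.1(ii)] cannot hold under its stated assumptions alone. This is so even if SELO is replaced by another procedure, the error law is known, and only consistency is required.

### 4.3. The SELO estimator

SELO itself can fail when the signs are identified. We use Bernstein's construction of pairwise independent variables. Let $T\sim N(0,1)$ and a standard logistic $C$ be independent, and put $X=\operatorname{sgn}(T)\operatorname{sgn}(C)$. Then (2.1) and (B1)–(B3) hold with $\beta=0$.

Censored subjects have zero Kaplan–Meier weight. We may therefore redraw their covariates from the law of $X$ given $(T,\delta=1)$ without changing the estimator. The redrawn data satisfy (2.2). For continuous, everywhere supported $F$ and $G$, Stute's strong law [1] then says that weighted averages of integrable functions converge almost surely to their expectations. The weighted covariance of $X$ and $Y$ consequently tends to

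$$\int |t|\,\frac{\min\{G(t),1-G(t)\}}{1-G(t)}\,dF(t)>0.$$

Including $X$ lowers the weighted loss by an amount bounded away from zero, while the SELO penalty is at most $\lambda$. For any $\lambda\to0$, the global minimizer selects this null covariate with probability tending to one.

## 5. Conclusions

Under (B1)–(B3), marginal independence identifies the coefficient signs. With the further assumptions of Theorem 3.1(ii), it permits consistent selection for $\log p=o(n)$. It does not in general permit consistent estimation, and for finite designs the worst-case ambiguity at a given censoring rate is described sharply by $\Delta$. These results do not contradict Stute's theory, which assumes (2.2).

We have proved (3.1) only for bounded covariates, and its sharpness only for finite designs. Sharpness is over all error and censoring laws. The identified set for one given observed law may be smaller, and its general description remains open.

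## Supplementary

The proofs rest on three lemmas. The first contains the only use of (B1).

**Lemma 1.** Assume (B1) and (B2). For all $h,K>0$, there are arbitrarily large integers $l$ such that
$$F(-lh)-F(-lh-h)>KQ(-lh).$$

*Proof.* Put $p_l=F(-lh)-F(-lh-h)$, $g_l=G(-lh)$ and $S_l=\sum_{m\ge l}g_mp_m$. Then $S_l\ge Q(-lh)$.

If the claim fails, then $p_l\le KS_l$ for all $l\ge l_0$, where we may assume $l_0\ge1$ and $Kg_{l_0}\le1/2$. If some $g_l$ were zero, $p_m$ would vanish for all large $m$, contrary to (B2). Hence all $g_l$ and $S_l$ are positive.

We have $S_{l+1}=S_l-g_lp_l\ge(1-Kg_l)S_l$. Therefore
$$S_l\ge S_{l_0}v_l,\qquad v_l=\prod_{l_0\le m<l}(1-Kg_m).$$
Since $S_l\to0$, also $v_l\to0$, and telescoping gives $v_l=K\sum_{m\ge l}g_mv_m$. Thus
$$\sum_{m\ge l}g_mp_m\ge KS_{l_0}\sum_{m\ge l}g_mv_m,\qquad l\ge l_0.$$
Multiply by $1/g_l-1/g_{l-1}\ge0$, reading $1/g_{l_0-1}$ as zero, and sum over $l\ge l_0$. This yields
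$$1\ge\sum_{m\ge l_0}p_m\ge KS_{l_0}\sum_{m\ge l_0}v_m,$$
so $\sum v_m<\infty$.

On the other hand, $1-x\ge e^{-2x}$ on $[0,1/2]$, and $hg_m\le\int_{-mh}^{-(m-1)h}G$. Hence
$$v_l\ge\exp\Big\{-\frac{2K}{h}\int_t^0G(u)\,du\Big\}\qquad\text{for }t\in[-lh,-(l-1)h].$$
By (B1), $\sum v_l=\infty$, a contradiction. □

**Lemma 2.** Consider two equivalent models. Let $\omega>0$ be nonincreasing, with $E\omega(T)$ and $E\omega(T')$ finite. Define
$$\nu^\omega(A)=\frac{E[\omega(T)I\{X\in A\}]}{E\omega(T)},\qquad \pi_\omega=\frac{E[G(T)\omega(T)]}{E\omega(T)},$$
and define $\nu'^{\,\omega}$ and $\pi'_\omega$ in the same way. Then
$$\|\nu^\omega-\nu'^{\,\omega}\|\le\max(\pi_\omega,\pi'_\omega)\le\pi .$$

*Proof.* The measure $\Lambda(A)=E[\delta\,\omega(Y)I\{X\in A\}]$ is common to both models. Since $C\perp T$, its total mass is $(1-\pi_\omega)E\omega(T)$, and likewise in the second model.

Both $\nu^\omega$ and $\nu'^{\,\omega}$ dominate $\Lambda/\max\{E\omega(T),E\omega(T')\}$. This measure has mass $1-\max(\pi_\omega,\pi'_\omega)$, which proves the first inequality.

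As $G$ is nondecreasing and $\omega$ is nonincreasing, $E[G(T)\omega(T)]\le EG(T)\,E\omega(T)=\pi E\omega(T)$. The second model has the same censoring rate, so the second inequality follows. □

**Lemma 3.** Consider two laws of $(X,T)$ with the same marginals $\nu$ and $F$, where $\nu$ has finite support. Let $q_t$ and $q'_t$ be the conditional mass functions of $X$ given $T=t$. Let $G$ be a continuous, everywhere positive distribution function. Fix $t_0$ and put
$$d_t=\|q_t-q_t'\|,\qquad \theta(t)=d_t/G(t\wedge t_0).$$
Suppose that $\theta\le1$, and that some Borel set $J\subset(t_0,\infty)$ with $F(J)>0$ satisfies
$$\theta(t)+\frac1{F(J)}\int\theta\,dF\le\min\{q_t(x),q'_t(x)\}\qquad(t\in J,\ x\in\operatorname{supp}\nu). \tag{A.1}$$
Then each law can be extended by a variable $C\sim G$, with $C\perp T$ and $C\perp X$, so that the two laws of $(Y,\delta,X)$ coincide.

*Proof.* Splitting off $q_t\wedge q_t'$, write
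$$q_t=(1-d_t)o_t+d_tz_t,\qquad q'_t=(1-d_t)o_t+d_tz'_t,$$
where $o_t,z_t,z'_t$ are mass functions. Define
$$u(x,t,c)=d_t\{z_t(x)-o_t(x)\}\Big(\frac{I\{c<t\wedge t_0\}}{G(t\wedge t_0)}-1\Big),\qquad e(x,c)=\int u(x,t,c)\,dF(t),$$
$$m(x,t,c)=q_t(x)+u(x,t,c)-\frac{I\{t\in J\}}{F(J)}\,e(x,c).$$
Then $|u|\le\theta(t)$, $\sum_xu=0$ and $\int u\,dG(c)=0$. Moreover,
$$q_t+u=\begin{cases}o_t,&c\ge t\wedge t_0,\\ \{1-\theta(t)\}o_t+\theta(t)z_t,&c<t\wedge t_0.\end{cases}$$
So $m\ge0$ for $t\notin J$, and (A.1) gives $m\ge0$ for $t\in J$. Also
$$\sum_xm=1,\qquad\int m\,dG(c)=q_t(x),\qquad\int m\,dF(t)=\nu(x).$$

Draw $(T,C)\sim F\otimes G$, and then draw $X$ from $m(\cdot,T,C)$. The pair $(X,T)$ has the prescribed law, and $C$ is independent of each of $T$ and $X$. Construct $m'$ from $q'_t$ and $z_t'$ in the same way.

For $c\ge t_0$, we have $e(x,c)=\int o_t(x)\,dF(t)-\nu(x)$ in both constructions. Since $J\subset(t_0,\infty)$, it follows that $m=m'$ whenever $c\ge t$. Thus the uncensored observations have the same law. The censored ones do too, because
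$$P(X=x,\,C\in dc,\,T>C)=\nu(x)G(dc)-P(X=x,\,C\in dc,\,T\le C).\qquad\square$$

**Proof of Theorem 3.1 (i).** Put $\tilde T=T+\beta_j(\tilde X_j-X_j)$ and $\rho_j(t)=P(T\le t<\tilde T)$. As $\varepsilon\perp X$, the pairs $(X_j,T)$ and $(\tilde X_j,\tilde T)$ are exchangeable. Hence
$$E[\phi_j(X)I\{T\le t\}]=\tfrac12E\big[\operatorname{sgn}(X_j-\tilde X_j)(I\{T\le t\}-I\{\tilde T\le t\})\big]=-\operatorname{sgn}(\beta_j)\rho_j(t).$$
Let $H_j(t)=-E[\delta\phi_j(X)I\{Y\le t\}]$. Since $|\phi_j|\le1$,
$$|H_j(t)-\operatorname{sgn}(\beta_j)\rho_j(t)|\le Q(t). \tag{A.2}$$
The numbers $S_j^\pm=\sup_{t\le t_*}\{\pm H_j(t)-Q(t)\}$ are determined by the observed law. By (A.2),
$$\pm\beta_j\le0\quad\Longrightarrow\quad S_j^\pm\le0. \tag{A.3}$$

Now suppose that $|\beta_j|\ge b>0$, and set $h=rb$. By (B3) and exchangeability,
$$\kappa P(t-h<T\le t)\le P(t-h<T\le t,\ |\tilde T-T|\ge h)\le\rho_j(t)+\rho_j(t-h).$$
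Lemma 1 with $K=4/\kappa$ gives a point $t\le t_*$ at which
$$2\gamma:=\kappa P(t-h<T\le t)-4Q(t)>0.$$
Here $\gamma$ depends only on $F,G,\kappa,rb$ and $t_*$. For $u=t$ or $u=t-h$, we then have $\rho_j(u)\ge2Q(u)+\gamma$. By (A.2),
$$\pm\beta_j\ge b\quad\Longrightarrow\quad S_j^\pm\ge\gamma. \tag{A.4}$$
So $\pm\beta_j>0$ if and only if $S_j^\pm>0$, in both models. □

**Proof of Theorem 3.1 (ii).** By [17], there is an absolute constant $c_0$ such that, for $x>0$,
$$P\big(\sqrt n\,\|(1-G)(\hat F_n-F)\|_\infty>x\big)\le2.5\,e^{-2x^2+c_0x}.$$
As $G(t_*)<1$, this and the ordinary Dvoretzky–Kiefer–Wolfowitz inequality give $\sup_{t\le t_*}|\hat Q-Q|=O_P(n^{-1/2})$.

Split $\phi_j$ into its positive and negative parts. This writes $\hat H_j$ and $H_j$ as differences of monotone functions, and the population increments are bounded by those of the distribution function of $Y$. Apply Hoeffding's inequality at the $k/n$-quantiles of $Y$, at their left limits and at $+\infty$. A union bound and monotonicity give
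$$\max_j\sup_t|\hat H_j(t)-H_j(t)|=O_P(\tau_n^2).$$
Hence $\max_{j,\pm}|\hat S_j^\pm-S_j^\pm|=o_P(\tau_n)$. Since $\tau_n\to0$ and $\gamma$ is fixed, (A.3) and (A.4) finish the proof. □

**Proof of Theorem 3.1 (iii).** Choose $K$ for which the integral in (B1) converges. Then $G>0$ everywhere. Since $\int_t^0G(u-1)\,du\ge\int_t^0G(u)\,du-1$ for $t\le 0$, there is a symmetric positive probability density
$$f(t)\propto\exp\Big\{-K\int_{-|t|}^0G(u-1)\,du\Big\}.$$
For the first law, take $T=bX+\varepsilon$ with $\varepsilon\sim f$. For the second, take $X$ and $T$ independent with the same marginals, so that the coefficient is zero.

On $[t-1,t+1]$, the function $\log f$ is Lipschitz with constant $KG(-|t|)$. For $b\le1$, therefore,
$$d_t=\tfrac12\Big|\tanh\Big(\tfrac12\log\frac{f(t-b)}{f(t+b)}\Big)\Big|\le\tfrac12Kb\,G(-|t|).$$
Take $t_0=0$ and $J=(0,\infty)$. Then $\theta\le Kb/2$ and $F(J)=1/2$, and all conditional masses are at least $(1-Kb)/2$. Lemma 3 applies once $b\le\min\{1,1/(4K)\}$. □

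**Proof of Theorem 3.2.** Put $U=X^\top\beta$ and $U'=X^\top\beta'$, and choose $M$ with $|U|,|U'|\le M$. By (B4), $V=U-U'$ has positive variance. Let
$$s^*=\sup\{s\ge0:Ee^{-sT}<\infty\}.$$
This number is the same in both models, because $F=F'$ on $(-\infty,t_*]$.

*Step 1: $s^*>0$.* We first eliminate the unknown error distribution functions $\Phi$ and $\Phi'$. The uncensored contributions to $E[VI\{T\le t\}]$ agree in the two models. Hence
$$\big|E[V\Phi(t-U)]-E[V\Phi'(t-U')]\big|\le4MQ(t),\qquad t\le t_*.$$
Let $U_1$ and $U'_2$ be copies of $U$ and $U'$, independent of each other and of $X$. Replace $t$ by $t-U_1-U_2'$ and average. Since $E\Phi(\cdot-U_1)=F$ and $E\Phi'(\cdot-U'_2)=F'$, we obtain, for $t\le t_*-2M$,
$$\big|E[V\{F(t-U-U_2')-F(t-U'-U_1)\}]\big|\le4MQ(t+2M). \tag{A.5}$$

Define
$$k(v)=E[V(I\{U'+U_1\le v\}-I\{U+U'_2\le v\})].$$
This function is bounded by $2M$, vanishes outside $[-2M,2M]$, and has integral $\operatorname{Var}V>0$. Put $\bar Q=Q+I_{[t_*,\infty)}$. By (A.5) and the bound on $k$,
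$$\Big|\int k(t-u)\,dF(u)\Big|\le4M\bar Q(t+2M)\qquad\text{for all }t. \tag{A.6}$$

For $|v|\le2M$, the ratio $e^{-\eta|u-v|}/e^{-\eta|u|}$ lies between $e^{-2M\eta}$ and $e^{2M\eta}$. We can therefore fix $\eta>0$ so small that
$$\int k(v)e^{-\eta|u-v|}\,dv\ge\tfrac12\operatorname{Var}(V)\,e^{-\eta|u|}\qquad\text{for all }u.$$
For integers $l$, put $p_l=F(-l)-F(-l-1)$ and $Q_l=\bar Q(-l)$. Convolving (A.6) with $e^{-\eta|\cdot|}$ and evaluating at $-l$ gives
$$p_l\le K_1\sum_{m\in\mathbb Z}e^{-\eta|l-m|}Q_m$$
for a constant $K_1$. The sequence $Q_m$ is bounded and nonincreasing. With $R_l=\sup_{m\le l}e^{\eta m/2}Q_m<\infty$, summing two geometric series yields
$$p_l\le K_2R_le^{-\eta l/2}. \tag{A.7}$$

Suppose that $R_l$ is unbounded. Then there are arbitrarily large $l$ with $R_l=e^{\eta l/2}Q_l>0$. Choose one for which $-l<t_*$ and $1-K_2G(-l)\ge e^{-\eta/2}$. By (A.7), $p_l\le K_2Q_l$, and so
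$$Q_{l+1}\ge Q_l-G(-l)p_l\ge e^{-\eta/2}Q_l.$$
Thus $l+1$ has the same properties. By induction, $Q(-l)>0$ and $p_l\le K_2Q(-l)$ for all large $l$. The first statement implies (B2), and the second then contradicts Lemma 1.

Hence $R_l$ is bounded, and (A.7) gives $s^*\ge\eta/2$.

*Step 2: $s^*=\infty$.* Suppose that $s^*<\infty$. For any $0<\eta<s^*$, put
$$\omega_N(t)=\min\{e^{-(s^*+\eta)t},\,Ne^{-(s^*-\eta)t}\}.$$
In each model, $E\omega_N(T)$ is finite and tends to infinity with $N$. For every $t$,
$$\pi_{\omega_N}\le G(t)+e^{-(s^*+\eta)t}/E\omega_N(T).$$
So $\pi_{\omega_N}\to0$, and likewise $\pi'_{\omega_N}\to0$. By Lemma 2, $\|\nu^{\omega_N}-\nu'^{\,\omega_N}\|\to0$.

For $|u|\le M$, the ratio $\omega_N(y+u)/\{e^{-s^*u}\omega_N(y)\}$ lies in $[e^{-\eta M},e^{\eta M}]$. Since $\varepsilon\perp X$, the density of $\nu^{\omega_N}$ with respect to $\nu_{s^*\beta}$ lies in $[e^{-2\eta M},e^{2\eta M}]$. The same holds in the second model.

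Letting $N\to\infty$ and then $\eta\to0$ gives $\nu_{s^*\beta}=\nu_{s^*\beta'}$. Then $V$ is almost surely constant, a contradiction.

*Step 3: the bound.* Lemma 2 now applies with $\omega(t)=e^{-st}$ for every $s>0$. Independence of the error and the covariates gives $\nu^\omega=\nu_{s\beta}$ and $\nu'^{\,\omega}=\nu_{s\beta'}$. This proves (3.1).

Under (B2), we have $\pi_\omega\le G(t)+e^{-s}/F(t-1)$ for every $t$. Thus $\pi_\omega\to0$ as $s\to\infty$, and the same holds for $\pi'_\omega$. Lemma 2 gives the last claim. □

**Proof of Theorem 3.3.** Write $\Delta=\Delta(\beta,\beta')$. As $s\to\infty$, we have $\nu_{s\beta}\to\nu(\cdot\mid E_\beta)$. Hence
$$\Delta_\infty:=\|\nu(\cdot\mid E_\beta)-\nu(\cdot\mid E_{\beta'})\|\le\Delta.$$
In part (ii), $\Delta_\infty=0$. The distance in (2.4) is continuous on $[0,\infty)$, is below one, and tends to zero, so $\Delta<1$. Fix $\pi_1\in(\Delta,\pi)$ in part (i), and $\pi_1\in(\Delta,1)$ in part (ii).

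*Step 1: two regressions with the same response.* Let $X,\tilde X\sim\nu$ and $\zeta$ be independent, and put
$$W=X^\top\beta+\tilde X^\top\beta',\qquad T_1=W+\zeta.$$
Then $(X,T_1)$ follows a linear model with coefficient $\beta$ and independent error. So does $(\tilde X,T_1)$, with coefficient $\beta'$. Let $q_t$ and $q'_t$ be the laws of $X$ and $\tilde X$ given $T_1=t$, and let $d_t=\|q_t-q'_t\|$. We consider only points where the density of $T_1$ is positive.

Choose $M>0$ with $|W|\le M$. Let $w_0=\min W$ and $K_0=1/P(W=w_0)$. Choose $\gamma>0$ such that every other value of $W$ is at least $w_0+\gamma$.

For small $\eta>0$, give $\zeta$ the density $f(t)\propto\exp\int_0^t\psi$, where
$$\psi(t)=-\eta\quad(t\ge0),\qquad \psi(t)=-\eta-\eta t\quad(-\eta^{-2}\le t\le0).$$
To the left of $-\eta^{-2}$, we distinguish two cases.

- If $E_\beta\ne E_{\beta'}$, set $f=0$, with the convention $\psi=+\infty$.
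- If $E_\beta=E_{\beta'}$, continue $\psi$ as a finite, continuous, nonincreasing function such that $K_0e^{-\gamma\psi(t+M)}\le G_0(t)$ for all sufficiently negative $t$. Then $f>0$ on $\mathbb R$.

*Step 2: the conditional laws.* Given $T_1=t$, the mass of $(X,\tilde X)$ at $(x,\tilde x)$ is proportional to $\nu(x)\nu(\tilde x)f(t-w)$, where $w=x^\top\beta+\tilde x^\top\beta'$.

Let $t\ge-\eta^{-2}+M$. Then $\psi$ is $\eta$-Lipschitz on $[t-M,t+M]$, so
$$f(t-w)=f(t)\exp\{-\psi(t)w+O(\eta)\}$$
uniformly. Thus $q_t$ and $q_t'$ are within $O(\eta)$ of $\nu_{\psi(t)\beta}$ and $\nu_{\psi(t)\beta'}$. Since $\psi\ge-\eta$, we get $d_t\le\Delta+O(\eta)$.

Let $t<-\eta^{-2}+M$. Then $\psi(t+M)\ge\eta^{-1}-O(\eta)$, and $f(t-w)\le e^{-\gamma\psi(t+M)}f(t-w_0)$ for $w\ne w_0$. Given $T_1=t$ and $W=w_0$, the two covariate vectors have laws $\nu(\cdot\mid E_\beta)$ and $\nu(\cdot\mid E_{\beta'})$. Hence
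$$d_t\le\Delta_\infty+K_0e^{-\gamma\psi(t+M)}.$$

For each sufficiently small $\eta$, there is therefore an $R>0$ such that
$$d_t\le\pi_1\ \text{ for all }t,\qquad d_t\le G_0(t)\ \text{ for }t\le-R. \tag{A.8}$$
When $E_\beta\ne E_{\beta'}$, the second statement is vacuous for large $R$, because $T_1$ is bounded below.

On $J_1=[M,\infty)$, we have $q_t=\nu_{-\eta\beta}$ and $q_t'=\nu_{-\eta\beta'}$, both within $O(\eta)$ of $\nu$. The function $\exp\int_0^t\psi$ has integral $e^{-2M\eta}/\eta$ over $[2M,\infty)$ and integral $O(\eta^{-1/2})$ over the complement. Thus $P(T_1\in J_1)\to1$ as $\eta\to0$.

It follows that we can fix $\eta$, and then $R$, so that (A.8) holds and, for all $t\in J_1$ and all $x$,
$$\frac{d_t}{\pi_1}+\frac{\sup_{u\in J_1}d_u/\pi_1+P(T_1\notin J_1)}{P(T_1\in J_1)}\le\min\{q_t(x),q'_t(x)\}. \tag{A.9}$$

*Step 3: censoring.* Let $T=T_1+\alpha/h$, $G=G_0(h\,\cdot)$ and $t_0=G_0^{-1}(\pi_1)/h$. At the point corresponding to $T_1=t$, the function $\theta$ of Lemma 3 equals
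$$d_t/\min\{G_0(\alpha+ht),\pi_1\}.$$
Suppose that
$$G_0(\alpha+ht)>\pi_1\ \text{ for }t\ge-R,\qquad \alpha+ht\ge t\ \text{ for }t\le-R. \tag{A.10}$$
Then (A.8) gives $\theta\le1$. The set $J=J_1+\alpha/h$ lies to the right of $t_0$, and (A.9) gives (A.1). Lemma 3 then supplies the two models. It remains to arrange (A.10).

For part (ii), take $h=1$ and $\alpha$ large. The censoring rate is below one because $G_0<1$.

For part (i), first enlarge $R$ so that $R\ge2|G_0^{-1}(\pi)|+2$. Let $\alpha=\alpha_h$ solve $EG_0(\alpha+hT_1)=\pi$, so that the censoring rate is exactly $\pi$. As $h\to0$, we have $\alpha_h\to G_0^{-1}(\pi)$. Since $\pi>\pi_1$, (A.10) holds for all small $h$. □

**Proof of Proposition 4.1.** (i) We have $G(t)\le Ke^{at}$ on $\mathbb R$ for some $K$. For $\omega(t)=e^{-st}$, the normal moment generating function and boundedness of $X$ give
$$\pi_\omega\le K\,\frac{Ee^{-(s-a)T}}{Ee^{-sT}}=O(e^{-a\sigma^2s}),\qquad s\to\infty.$$
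The second model has the same $F$ and $G$ on $(-\infty,t_*]$, and $Ee^{-sT}\ge e^{\sigma^2s^2/2}$. Hence, for large $s$,
$$\pi'_\omega\le\frac{E[G(T)e^{-sT}]+e^{-st_*}}{Ee^{-sT}-e^{-st_*}}=O(e^{-a\sigma^2s}).$$
Lemma 2, applied to the $j$th marginals, gives
$$|\tanh(s\beta_j)-\tanh(s\beta'_j)|=O(e^{-a\sigma^2s}).$$
If $\beta'_j\ne\beta_j$, the left side is at least a positive multiple of $e^{-2|\beta_j|s}$ for large $s$. This is impossible when $2|\beta_j|<a\sigma^2$.

(ii) For both vectors, the linear predictor is uniform on $\{\pm2\mu,\pm2b\}$, so $F$ is the same. Let $f$ be the $N(0,\sigma^2)$ density. The conditional laws of $X$ differ only on the two cells with $x_1\ne x_2$, and
$$d_t=\frac{|f(t-2b)-f(t+2b)|}{f(t-2b)+f(t+2b)+f(t-2\mu)+f(t+2\mu)}\le e^{2\mu^2/\sigma^2}\,\frac{\sinh(2b|t|/\sigma^2)}{\cosh(2\mu t/\sigma^2)}.$$
Take $t_0=0$. Then $G(t\wedge0)\ge ce^{-a|t|}$ for some $c>0$. Using $\sinh x\le xe^x$, we obtain, with $K'$ independent of $b$,
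$$\theta(t)\le K'b|t|\exp\big[-\{2(\mu-b)/\sigma^2-a\}|t|\big].$$
Since $2\mu>a\sigma^2$, we have $\sup_t\theta(t)\to0$ as $b\to0$. On $J=(0,1)$, all conditional masses and $F(J)$ stay bounded away from zero. Lemma 3 therefore applies for all small $b$. □
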